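# On Preserving Full Welfare at Most Inputs in Downward-Closed Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box transformation turns an allocation algorithm into a truthful mechanism by querying it. Suksompong showed that in downward-closed environments, no polynomial-time transformation matches the welfare of the algorithm at every input. He also showed that with $n$ agents and two values $l<h$ satisfying $h/l>n$, the welfare can be matched at a $1/n$ fraction of the inputs. We ask how large this fraction can be. For binary allocations and randomized, universally truthful transformations, the answer is a zero–one law. If $h/l\in\Omega(n/\log n)$, an expected fraction of $1-\varepsilon$ is attainable in polynomial time for every fixed $\varepsilon>0$. If $h/l\in o(n/\log n)$, polynomially many queries can guarantee only a vanishing fraction, even with membership queries to the feasibility set. We also attain $1-\varepsilon$ deterministically for any constant number of values with consecutive ratios $\Omega(n)$.

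## 1 Introduction

A designer who allocates resources among strategic agents often has an algorithm for the underlying optimization problem already. That algorithm may perform well and still reward agents for misreporting. A black-box transformation is a generic remedy: it calls the algorithm on inputs of its choice and assembles the answers into a truthful mechanism. One hopes to do this with few calls and no loss of welfare.

Chawla et al. [3] showed that this hope fails for general single-parameter environments. Suksompong [11] then studied *downward-closed* environments, where service can always be withheld, and compared the mechanism with the algorithm input by input. Preserving the full welfare at every input is impossible in polynomial time, even with only two values $l<h$ [11, Theorem 1]. However, when $h/l$ exceeds the number $n$ of agents, it can be preserved at a $1/n$ fraction of the inputs [11, Theorem 6].

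This fraction measures how often truthfulness is free, and the two results leave almost its whole range open. Can it be a constant, or close to one? How far apart must the values be? To our knowledge, these questions have not been studied. The ratio $n$ looks like the natural boundary, since beyond it one high agent outweighs all the low agents. We show that for randomized transformations the boundary is $n/\log n$, and that the attainable fraction jumps there from nearly zero to nearly one.

### 1.1 Our results

Allocations are binary throughout, and a randomized transformation must be monotone for every outcome of its coins. The *success rate* of a transformation is the probability that it preserves the full welfare at a uniformly random input, for the worst algorithm and feasibility set. Our bounds depend on
$$\lambda=\frac{nl}{h-l}.$$

In Section 3, we show that a transformation with query budget $q$, where $n\le q\le\exp(c\min\{\lambda,\sqrt n\})$, has success rate at most $\varepsilon$ (Theorem 1). Here $c>0$ depends only on $\varepsilon$. The transformation may be randomized and adaptive, and may query the feasibility set.

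In Section 4, we attain success rate $1-\varepsilon$, for any fixed $\varepsilon$, with a randomized transformation that makes $\mathrm{poly}(n)\cdot2^{O(\lambda)}$ queries (Theorem 3). Together the two theorems locate the threshold. They also show that the query complexity is $2^{\Theta(\lambda)}$ when $\lambda\in\omega(\log n)$ and $\lambda\le\sqrt n$ (Corollary 1).

Randomness is unnecessary when the values are further apart. For $h/l>n$, we improve $1/n$ to $1-\varepsilon$ while keeping half of the welfare at every input (Theorem 2). For a constant number $k$ of values with consecutive ratios $\Omega(n)$, we obtain $1-\varepsilon$ with no guarantee at the remaining inputs (Theorem 4). The previous fraction was $1/((k-1)n)$, for ratios above $n$ [11, Theorem 9].

| Ratio $h/l$ | Previous bound | Deterministic | Randomized |
|---|---|---|---|
| $>n$ | $\ge1/n$ [11] | $1-\varepsilon$ (Thm. 2) | $1-\varepsilon$ (Thm. 2) |
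| $\Omega(n)$ | none | $1-\varepsilon$ (Thm. 4) | $1-\varepsilon$ (Thm. 4) |
| $\Omega(n/\log n)$ | none | ? | $1-\varepsilon$ (Thm. 3) |
| $o(n/\log n)$ | none | $o(1)$ (Thm. 1) | $o(1)$ (Thm. 1) |

*Table 1. Success rates in polynomial time, for two values, fixed $\varepsilon>0$ and large $n$. Rate exactly 1 is impossible in every row [11].*

### 1.2 Related work

Hartline and Lucier [5] gave a nearly lossless reduction for Bayesian incentive compatibility. For dominant strategies, Pass and Seth [10] extended the impossibility result of [3] to known feasibility sets, assuming one-way functions. Gergatsouli et al. [4] proved a polynomial loss in expected welfare for maximal-in-distributional-range transformations in downward-closed environments.

The closest lower bound is due to Banihashem et al. [2]. For uniformly random values in $\{1/2,1\}$, they show that a truthful-in-expectation transformation with $\exp(o(n^{1/100}))$ queries loses $\Omega(n^{9/50})$ in expected welfare. Their proof, like ours, hides a list of random sets and traces each output to the first answer that contains it. The results are incomparable. Theirs covers truthfulness in expectation, which we do not treat. On the other hand, it fixes $h/l=2$, allows no feasibility queries, and gives a loss that is compatible with preserving the full welfare at almost all inputs.

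Our transformations use the pruning step from the proof of [11, Theorem 6] and the familiar idea of maximizing welfare over a range [8]. Theorems 2 and 4 sacrifice periodically spaced layers, as in Baker's shifting technique [1]. The distance penalty in Theorem 4 is in the spirit of smooth sensitivity [9].

## 2 Preliminaries

An *allocation* is a subset of the agents $[n]$. The *feasibility set* $\mathcal F$ is a nonempty family of allocations closed under taking subsets. Until Section 4.2, each agent has one of two known values $0<l<h$, which may depend on $n$, and we put $\Delta=h-l$. We identify an input with its set $S$ of high agents. We write $S+i$ for $S\cup\{i\}$ and $S\oplus i$ for $S$ with agent $i$ flipped. Distances are Hamming distances.

*Algorithms.* An algorithm $\mathcal A$ maps inputs to allocations in $\mathcal F$, and $(\mathcal F,\mathcal A)$ is an *instance*. The welfare of $X$ at $S$ is $w_S(X)=l|X|+\Delta|X\cap S|$.

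*Transformations.* Given an input, a transformation $\mathcal T$ queries $\mathcal A$ and returns a feasible allocation. In our negative result it may also ask whether a set belongs to $\mathcal F$, and its computation is unrestricted. In our positive results it queries only $\mathcal A$, non-adaptively. A query or arithmetic operation takes one time step.

*Mechanisms.* An allocation rule is *monotone* if a served agent remains served after raising its value. These are the rules that admit truthful payments [7]. A deterministic transformation is monotone if it yields a monotone rule on every instance. A randomized monotone transformation is a distribution over deterministic monotone ones, so it yields a universally truthful mechanism.

*Properties of transformations.* We call $\mathcal T$ *lossless* at an input if its output there has at least the welfare of the output of $\mathcal A$. Its *success rate* is the minimum, over instances, of the probability that it is lossless. The probability is over its coins and a uniformly random input.

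*Pruning.* Let $C$ be any rule with feasible outputs. An agent served by $C$ at an input is *dropped* if $C$ would not serve it at some higher value, with the other values fixed. To *prune* $C$ is to remove the dropped agents at every input. The pruned rule is monotone: an agent that survives is served by $C$ at all higher values, so it survives at those too. With $k$ values, pruning costs at most $kn$ evaluations of $C$. Agents with the top value are never dropped.

## 3 Negative Results

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$ and*
$$n\le q\le\exp\big(c\min\{\lambda,\sqrt n\}\big).$$
*Then every monotone transformation that makes at most $q$ queries has success rate at most $\varepsilon$. This holds even if it is randomized and adaptive and can query $\mathcal F$.*

We first describe the idea. The algorithm returns a sparse random set that is slightly biased toward the high agents. Because of the bias, only nearby queries produce competitive allocations, and these gain at most $O(\Delta\log q)$. A lossless output must therefore contain almost all of one nearby answer, including its low agents. Each of these agents must still be served after raising its value, and we show that the neighboring inputs cannot meet all these demands.

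The difficulty is that the neighbors may give up their own welfare, and that many inputs may coordinate by sharing an answer. We therefore pass to a small, unbalanced subgraph of the hypercube. There the lossless inputs use distinct answers, and their neighbors are few enough for a union bound.

It suffices to prove the bound $2\varepsilon$. Put $\beta=\varepsilon/24$ and $\eta=\beta\varepsilon^2/1000$. We will choose, in this order and depending only on $\varepsilon$, a small positive $\theta\le\beta^2\varepsilon/4000$, a large integer $\kappa\ge2$, and a small $c$. All $o(1)$ terms are for fixed $\varepsilon$ and are uniform in the other parameters.

### 3.1 The instance

An input $S$ is *central* if $n/3\le|S|\le2n/3$, and an allocation is *small* if it has at most $\eta n$ members. Let $b=\lfloor\beta n\rfloor$ and $a(m)=\lfloor\beta m+\theta n\rfloor$. A set $X$ *fits* a central input $S$ if
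$$|X|=b\qquad\text{and}\qquad|X\cap S|=a(|S|).$$
For large $n$, a uniformly random fitting set contains each member of $S$ with probability in $[\beta+\theta,\beta+4\theta]$. It contains each nonmember with probability in $[\beta-4\theta,\beta-\theta]$.

Let $p$ be the probability that a uniformly random $b$-set fits $S$. With $\mu=|S|/n$ and $H$ the binary entropy in nats, Stirling's formula gives
$$\frac{\ln p}{n}=\mu H\Big(\beta+\frac\theta\mu\Big)+(1-\mu)H\Big(\beta-\frac\theta{1-\mu}\Big)-H(\beta)+o(1).$$
The main term is negative and tends to $0$ with $\theta$, uniformly for $\mu\in[1/3,2/3]$. Choose $\theta$ so that $e^{-\eta n/10}\le p\le1/2$ for large $n$.

Draw $M=\lceil e^{\eta n/2}\rceil$ independent uniform $b$-sets $W_1,\dots,W_M$, and define the instance as follows.

- $\mathcal F$ consists of all small sets and all subsets of the sets $W_j$.
- For each central $S$, draw $\Lambda=\lceil e^{\eta n/5}\rceil$ independent uniform indices in $[M]$. Let $\mathcal A(S)$ be the first corresponding set that fits $S$. If none fits, or if $S$ is not central, let $\mathcal A(S)=\emptyset$.

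We compare this instance with an *ideal oracle*. It answers each new central query to $\mathcal A$ with an independent uniform fitting set, answers other inputs with $\emptyset$, and repeats its answer when an input is repeated. It declares a set feasible exactly when the set is small or lies in an earlier answer.

**Lemma 1.** *For a deterministic procedure making $Q=e^{O(\sqrt n)}$ queries, the transcripts under the random instance and the ideal oracle have total variation distance $o(1)$.*

*Proof.* Consider a hybrid that uses the real $\mathcal A$ and the ideal rule for feasibility. Draw the indices only when they are needed. Some index repeats with probability at most $(Q\Lambda)^2/M=o(1)$. Until that happens, each draw examines a fresh uniform $b$-set. A query then exhausts its draws with probability at most $\exp(-e^{\eta n/10})$, and otherwise it returns a fresh uniform fitting set. So the hybrid is within $o(1)$ of the ideal oracle.

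The hybrid agrees with the real instance until a feasibility query names a non-small subset of some $W_j$ that has not been returned. In the hybrid, condition on the indices drawn so far, on which draws fit, and on the answers. If no index has repeated, an unreturned $W_j$ is either uniform or uniform conditioned on not fitting one input. It therefore contains a given non-small set with probability at most $2\beta^{\eta n}\le2e^{-\eta n}$. A union bound gives $2QMe^{-\eta n}=o(1)$. ∎

### 3.2 Lossless outputs come from nearby queries

Fix a deterministic monotone transformation $\mathcal T$ with at most $q$ queries, and let $\mathcal T(V)$ be its output at input $V$. Suppose that $\mathcal T(V)$ is not small and lies in an answer received during the run at $V$. Then let $\pi(V)$ be the first query with such an answer, and let $X(V)=\mathcal A(\pi(V))$. Otherwise $\pi(V)$ is undefined and $X(V)=\emptyset$.

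Append to the run a feasibility query about its output. The real answer is always yes, so Lemma 1 gives, for each $V$,
$$\Pr[\mathcal T(V)\text{ is small or }\mathcal T(V)\subseteq X(V)]=1-o(1).\tag{1}$$

**Lemma 2.** *Let $z=2\theta^{-2}\ln q$, and fix a central input $S$. With probability $1-o(1)$, if $\mathcal T$ is lossless at $S$, then $\pi(S)$ is defined, it is within distance $z$ of $S$, and $X(S)\setminus\mathcal T(S)$ is small.*

*Proof.* Run $\mathcal T$ at $S$ against the ideal oracle. Consider a new central query $S'$ at distance $k$ from $S$. Let its answer $X$ have indicator vector $x$, and put $G=|X\cap S|-a(|S|)$. By the definition of $a$,
$$G-1\le\sum_{j\in S\setminus S'}(x_j-\beta)+\sum_{j\in S'\setminus S}(\beta-x_j).$$
Given the past, the two sums are independent, and each is the sum of a sample drawn without replacement. Each of the $k$ terms has mean at most $-\theta$ and lies in an interval of length one. Hoeffding's exponential moment bound also holds without replacement [6, Theorem 4], so
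$$\mathbb E\,e^{4\theta(G-1)}\le e^{-4\theta^2k+(4\theta)^2k/8}=e^{-2\theta^2k}.$$
By Markov's inequality and a union bound, with probability at least $1-1/q$ all central queries of the run satisfy
$$4\theta(G-1)+2\theta^2k<2\ln q.\tag{2}$$

Now return to the real instance. By Lemma 1, with probability $1-o(1)$ the answers to all central queries fit and satisfy (2), the set $\mathcal A(S)$ fits $S$, and the event in (1) holds at $S$.

Suppose also that $\mathcal T$ is lossless at $S$. Since $w_S(\mathcal A(S))\ge h\,a(|S|)>h\eta n$, its output is not small, so $\pi(S)$ is defined. For this query,
$$l\,|X(S)\setminus\mathcal T(S)|\le w_S(X(S))-w_S(\mathcal A(S))=\Delta G.$$
Hence $G\ge0$, and (2) gives $k\le z$ and $G\le z$. Consequently
$$|X(S)\setminus\mathcal T(S)|\le zn/\lambda\le2cn/\theta^2,$$
which is at most $\eta n$ for small $c$. ∎

### 3.3 Conflicts between neighboring inputs

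Fix an integer $m\in[n/3,2n/3]$, and put $s=\lceil\kappa\ln q\rceil$ and $d=\kappa s$. Take sets $I\subseteq Z\subseteq[n]$ with $|I|=d$ and $|Z|=m+s$. An input $Z\setminus P$ with $P\subseteq I$ is *lower* if $|P|=s$ and *upper* if $|P|=s-1$. An *edge* is a pair $(S,i)$ with $S$ lower and $i\in I\setminus S$; it joins $S$ to the upper input $S+i$. The numbers of lower inputs, edges and upper inputs are
$$N=\binom ds\le(e\kappa)^s,\qquad E=Ns,\qquad N'=\frac E{d-s+1}\le N.$$

A lower input $S$ is *good* if $\pi(S)$ is defined, $\pi(S)\cap I=S\cap I$, and $X(S)\setminus\mathcal T(S)$ is small. Distinct good inputs have distinct values of $\pi$.

An edge $(S,i)$ is *open* if $S$ is good, $\pi(S+i)$ is undefined or differs from $\pi(S)$, and $i\notin X(S+i)$. An open edge is a *conflict* if $i\in X(S)$.

**Lemma 3.** *For fixed $Z$ and $I$, the probability that there are at least $\varepsilon E/4$ open edges and at most $\beta\varepsilon E/24$ conflicts is $o(1)$.*

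*Proof.* Run $\mathcal T$ at all lower and upper inputs in a fixed order. This is one procedure with at most $Q=2Nq=e^{O(\sqrt n)}$ queries.

Sort its distinct central queries into $N+1$ classes. A query that agrees on $I$ with a lower input $S$ goes into class $S$, and all others go into one extra class. The *name* of a query consists of its class and its order of appearance in that class. The name is thus determined before the answer is seen. For a name $\nu$ and $i\in I$, let the bit $x(\nu,i)$ indicate whether the answer contains $i$.

A *labeling* assigns names to some of the lower and upper inputs. A lower input $S$ may receive only a name from class $S$, and the serial numbers assigned to lower inputs must sum to at most $Q$. An upper input may receive any name with serial number at most $Q$. The number of labelings is at most
$$\binom{Q+N}N\big((N+1)Q+1\big)^{N'}\le(9q)^N(5N^2q)^{N'}.$$
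The logarithm of this number, divided by $E$, is at most
$$\frac{\ln(9q)}s+\frac{\ln(5N^2q)}{d-s+1}\le\frac2\kappa+\frac{2\ln(e\kappa)+1}{\kappa-1}.$$
Choose $\kappa$ so that the right-hand side is at most $\beta\varepsilon/400$.

Fix a labeling $\nu$. An edge $(S,i)$ is *eligible* if $S$ has a name and $S+i$ does not have the same name. Its *lower bit* is $x(\nu_S,i)$. Its *upper bit* is $x(\nu_{S+i},i)$, or $0$ if $S+i$ has no name. The labeling *wins* if

- all its names occur in the transcript,
- at least $\varepsilon E/4$ eligible edges have upper bit $0$, and
- at most $\beta\varepsilon E/24$ of those edges have lower bit $1$.

On the event in the lemma, labeling the good lower inputs and the upper inputs according to $\pi$ gives a winning labeling. By Lemma 1, it is enough to bound the probability that some labeling wins under the ideal oracle.

Suppose first that the bits $x(\cdot,\cdot)$ were independent, each equal to $1$ with probability $\beta$. Draw an arc from one eligible edge to another when the upper bit of the first is the same variable as the lower bit of the second. Distinct edges have distinct lower bits, so every out-degree is at most one. Eligibility excludes loops. Hence this graph has a proper coloring with three colors.

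Within a color class, the lower bits are independent of one another and of all upper bits of the class. If the labeling wins, some class has at least $\varepsilon E/12$ edges with upper bit $0$, and the sum of their lower bits is at most half its conditional mean. By the Chernoff bound, this has probability at most $3e^{-\beta\varepsilon E/96}$.

Now consider the ideal oracle. The labeling involves at most $2E$ bits, and at most $d=o(n)$ of them belong to any one answer. When a name is created, reveal its relevant bits one at a time, before the rest of its answer. Given the entire past, each bit equals $1$ with probability within $5\theta$ of $\beta$. So the probability that all the names occur and the bits take prescribed values is at most
$$(1+5\theta/\beta)^{2E}\le e^{\beta\varepsilon E/400}$$
times the probability of those values in the independent model.

Summing over labelings, the probability that one of them wins is at most
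$$3\exp\Big(\beta\varepsilon E\Big(\frac1{400}+\frac1{400}-\frac1{96}\Big)\Big)=o(1).\qquad∎$$

*Proof of Theorem 1.* Suppose that $\mathcal T$ is lossless with probability at least $\varepsilon$ over the random instance and a uniform input of size $m$. Independently of the instance, choose $Z$, then $I$, then an edge $(S,i)$, all uniformly. Then $S$ is a uniform $m$-set and $i$ is uniform outside $S$. Equivalently, $S+i$ is a uniform $(m+1)$-set and $i$ is uniform inside it.

Given $S$ and the instance, each agent lies in $I$ with probability at most $3d/n$. Lemma 2 therefore gives
$$\Pr[S\text{ is good}]\ge\varepsilon-3dz/n-o(1).$$
Here $3dz/n\le12\kappa^2c^2/\theta^2\le\varepsilon/8$ for small $c$. Also,
$$\Pr[i\in X(S+i)]\le b/(m+1)\le\varepsilon/8.$$
Each upper input shares its value of $\pi$ with at most one good lower input. This excludes at most an $N'/E=o(1)$ fraction of the edges.

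So the random edge is open with probability at least $\varepsilon/2$. It follows that, with probability at least $\varepsilon/4$, at least $\varepsilon E/4$ edges are open. By Lemma 3,
$$\Pr[(S,i)\text{ is a conflict}]\ge\Big(\frac\varepsilon4-o(1)\Big)\frac{\beta\varepsilon}{24}\ge10\eta.$$

On the other hand, consider a conflict $(S,i)$. If $i\notin\mathcal T(S)$, then $i$ lies in the small set $X(S)\setminus\mathcal T(S)$. This has probability at most $3\eta$. If $i\in\mathcal T(S)$, then monotonicity gives $i\in\mathcal T(S+i)\setminus X(S+i)$. By (1), this has probability at most $3\eta+o(1)$. Thus $10\eta\le6\eta+o(1)$, a contradiction.

A uniform input is central with probability $1-o(1)$. Hence every deterministic monotone transformation with at most $q$ queries is lossless with probability at most $2\varepsilon$ over the instance and the input. For a randomized transformation, average over its coins and then fix an instance on which its probability is at most the average. ∎

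## 4 Positive Results

### 4.1 Two values

We start with $h/l>n$, where one extra high agent pays for any amount of pruning. It then suffices to let each input search a little further than the inputs just above it. The following theorem strengthens [11, Theorems 6 and 7].

**Theorem 2.** *Let $h/l>n$, and fix an integer $r\ge2$. There is a deterministic monotone transformation, running in time $n^{O(r)}$, that is lossless whenever $|S|\not\equiv-1\pmod r$. In particular, its success rate is at least $1-1/r-o(1)$. It preserves half of the welfare at every input. If $h/l\ge2n$, it also preserves the expected welfare under the uniform distribution.*

*Proof.* Let $H_j(S)$ be the maximum of $|\mathcal A(S')\cap S|$ over inputs $S'$ within distance $j$ of $S$. Put $R(S)=r-(|S|\bmod r)$. We prune the following rule $C$.

1. If $H_{R(S)}(S)>H_0(S)$, choose an allocation attaining $H_{R(S)}(S)$.
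2. Otherwise, if $H_0(S)=0<H_{r+1}(S)$, choose one attaining $H_{r+1}(S)$.
3. Otherwise, choose $\mathcal A(S)$.

In the first two cases, the pruned allocation has more high agents than $\mathcal A(S)$, so the welfare rises by at least $h-nl>0$.

Suppose that $S$ is in Case 3 and that agent $i$ is dropped. Let $U=S+i$. Since $R(U)\ge1$, we have $H_{R(U)}(U)\ge|\mathcal A(S)\cap U|=H_0(S)+1$. Thus $U$ is not in Case 2, and $C(U)$ attains $H_{R(U)}(U)$. As $i\notin C(U)$,
$$H_{R(U)+1}(S)\ge|C(U)\cap S|>H_0(S).$$
This has three consequences.

First, $R(U)+1>R(S)$, since $S$ is not in Case 1. This forces $|S|\equiv-1\pmod r$.

Second, $H_0(S)\ge1$, since $S$ is not in Case 2. Pruning therefore keeps at least an $h/(h+nl)>1/2$ fraction of the welfare.

Third, $U$ is in Case 1, since otherwise $C(U)=\mathcal A(U)$ and $H_1(S)>H_0(S)$. Charge the loss $l$ to $U$. Each input receives at most $n$ charges, which its gain covers when $h\ge2nl$. ∎

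When $h/l$ is smaller than $n$, about $\lambda$ extra high agents may be needed to pay for pruning. Searching a ball of radius $\lambda$ is too expensive when $\lambda$ is of order $\log n$. Our main positive result reduces the cost to $\mathrm{poly}(n)\cdot2^{O(\lambda)}$.

**Theorem 3.** *For all $0<l<h$ and $\varepsilon\in(0,1)$, there is a randomized monotone transformation with success rate at least $1-\varepsilon$ and running time*
$$n^{O(1/\varepsilon)}\cdot2^{O(\varepsilon^{-3/2}(1+\lambda))}.$$

The idea is that every dropped agent witnesses an improvement, either for the input or for its neighbor. If many agents are dropped, a random direction is likely to reveal one. All inputs therefore enlarge their search along the same random directions, and they stop at a random time. An input that has gained little can afford few drops, so we occasionally sample many directions at once. These rounds are rare enough that the cost remains singly exponential.

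*Proof.* Set
$$t=\lceil2\lambda\rceil,\qquad L=\lceil3/\varepsilon\rceil,\qquad K=\lceil21/\sqrt\varepsilon\rceil,\qquad M=\lceil3(16+8K)t/\varepsilon\rceil.$$
Choose $u\in[L]$ and $\sigma\in[M]$ independently and uniformly. For each round $\tau\ge1$, let $B_\tau$ be a list of $b_\tau$ independent uniform agents, where $b_\tau$ is the square of the largest power of two dividing $\tau$. Rounds after $M$ are used only in the analysis. The schedule has the following property:

$(*)$ Any $a$ consecutive rounds include a list with more than $a^2/4$ entries.

Indeed, one of these rounds is divisible by the largest power of two not exceeding $a$.

**The transformation.** Let $N_0(S)$ be the ball of radius $u$ around $S$, and let
$$N_\tau(S)=N_{\tau-1}(S)\cup\bigcup_{j\in B_\tau}N_{\tau-1}(S\oplus j).$$
Thus $N_\tau(S)$ is obtained by flipping up to $u$ arbitrary agents and up to one agent from each of the first $\tau$ lists. Define the *rank* of an allocation $X$ at $S$ by
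$$\rho_S(X)=\Big\lfloor\frac{w_S(X)-w_S(\mathcal A(S))}{\Delta/2}\Big\rfloor.$$
The *level* $g_\tau(S)$ is the largest rank of an allocation in $\mathcal A(N_\tau(S))$. It is nonnegative and nondecreasing in $\tau$ and in $u$.

Put $C_{-1}(S)=\mathcal A(S)$. For $\tau\ge0$, keep $C_\tau(S)=C_{\tau-1}(S)$ if this allocation has rank $g_\tau(S)$. Otherwise, let $C_\tau(S)$ be the lexicographically first allocation of that rank in $\mathcal A(N_\tau(S))$. The transformation prunes $C_\sigma$.

It is monotone for every outcome of the coins. The exponent of $2$ in $M!$ is at most $M$, so
$$|N_M(S)|\le(n+1)^L\prod_{\tau\le M}(1+b_\tau)\le(n+1)^L8^M.$$
This gives the running time.

**Dropped agents.** Suppose that pruning $C_\tau$ drops $i$ at $S$. Write $U=S+i$, $X=C_\tau(S)$ and $Y=C_\tau(U)$. Since $i\in X\setminus Y$,
$$[w_S(Y)-w_S(X)]+[w_U(X)-w_U(Y)]=\Delta.$$
One bracket is at least $\Delta/2$, so $i$ has at least one of two types:

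- *Type 1:* $\rho_S(Y)>g_\tau(S)$.
- *Type 2:* $\rho_U(X)>g_\tau(U)$.

Let $g=g_\sigma(S)$. Before pruning, the gain at $S$ is at least $g\Delta/2\ge gnl/t$. The transformation is therefore lossless if at most $gn/t$ agents are dropped. If it is not lossless, one of the following three cases holds in round $\sigma$.

**Case 1: $g=0$ and some agent $i$ is dropped.** Here $C_\sigma(S)=\mathcal A(S)$ and $S\in N_\sigma(S+i)$. So $i$ cannot have Type 2, and it has Type 1. Increasing $u$ by one would make $N_\sigma(S)$ contain the present set $N_\sigma(S+i)$, and the level of $S$ would become positive. With everything else fixed, this happens for at most one value of $u$. The case has probability at most $1/L$.

**Case 2: $1\le g<t$ and more than $gn/(2t)$ agents have Type 1.** Fix $S$, $u$ and a value of $g$. Let $\tau_0$ be the first round in which $S$ has level $g$ and that many Type 1 agents. Condition on the lists up to $\tau_0$. Once a later list contains one of those agents, the level of $S$ exceeds $g$.

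Divide the later rounds into windows of length $a=\lceil\sqrt{8t/g}\rceil$. By $(*)$, each window has more than $2t/g$ entries, so it contains such an agent with probability greater than $1/2$. The expected number of rounds spent at level $g$ from $\tau_0$ onward is therefore at most $2a\le8\sqrt{t/g}$. Summing over $g$ gives at most $16t$. As $\sigma$ is uniform and independent of the lists, the case has probability at most $16t/M$.

**Case 3: $1\le g<t$ and more than $gn/(2t)$ agents have Type 2.** Let $j\ge0$ satisfy $t/2^{j+1}<g\le t/2^j$, and put $a_j=\lceil K(3/2)^j\rceil$. Call $S$ *young* if $\sigma<a_j$ or $g_{\sigma-a_j}(S)\ne g$. With everything but $\sigma$ fixed, each level belonging to $j$ makes $S$ young for at most $a_j$ values of $\sigma$. Hence $S$ is young with probability at most
$$\frac1M\sum_{j\ge0}\frac t{2^j}\cdot2K\Big(\frac32\Big)^j=\frac{8Kt}M.$$

For every $j\ge0$, define
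$$Z_j(S)=\big|\{i\in[n]:\rho_{S\oplus i}(C_{\sigma-a_j}(S))>g_\sigma(S\oplus i)\}\big|,$$
with $Z_j(S)=0$ if $\sigma<a_j$. If $S$ is in Case 3 and is not young, then $C_\sigma(S)=C_{\sigma-a_j}(S)$ for its value of $j$. Thus $Z_j(S)>n/2^{j+2}$.

We bound $\mathbb E Z_j(S)$ from the side of the neighbor. Fix $u$, a round $\sigma\ge a_j$, an input $U$, and the lists up to round $\sigma-a_j$. This fixes the numbers
$$y_i=\rho_U(C_{\sigma-a_j}(U\oplus i)),\qquad i\in[n].$$
By $(*)$, the next $a_j$ rounds sample more than $a_j^2/4$ independent agents, and every sampled agent $i'$ satisfies $y_{i'}\le g_\sigma(U)$. By symmetry, one more independent uniform agent has a value of $y$ strictly above all of theirs with probability at most $4/a_j^2$.

If $S$ and $i$ are independent and uniform, then so are $U=S\oplus i$ and $i$. Hence $\mathbb E Z_j(S)\le4n/a_j^2$. By Markov's inequality, the probability that $S$ is in Case 3 and is not young is at most
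$$\sum_{j\ge0}\frac{16\cdot2^j}{a_j^2}\le\frac{16}{K^2}\sum_{j\ge0}\Big(\frac89\Big)^j=\frac{144}{K^2}.$$

Altogether, the transformation fails to be lossless with probability at most
$$\frac1L+\frac{(16+8K)t}M+\frac{144}{K^2}\le\varepsilon.\qquad∎$$

We can now locate the threshold.

**Corollary 1.** *The following hold for randomized monotone transformations with two values, with or without queries to $\mathcal F$.*

1. *If $h/l\in\Omega(n/\log n)$, every fixed success rate below $1$ is attainable in polynomial time.*
2. *If $h/l\in o(n/\log n)$, every transformation with polynomially many queries has success rate $o(1)$.*
3. *If $\lambda\in\omega(\log n)$ and $\lambda\le\sqrt n$, the query complexity of attaining any fixed success rate in $(0,1)$ is $2^{\Theta(\lambda)}$.*

*Proof.* In the first case $\lambda\in O(\log n)$, and Theorem 3 applies. In the second, $\min\{\lambda,\sqrt n\}\in\omega(\log n)$, so Theorem 1 applies for every fixed $\varepsilon$. In the third, the polynomial factor in Theorem 3 is $2^{o(\lambda)}$, and Theorem 1 applies with $q=\lfloor e^{c\lambda}\rfloor$. ∎

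### 4.2 Multiple values

Now let the values be $0<a_1<\dots<a_k$, where $k\ge2$. Put $\Delta_j=a_{j+1}-a_j$ and $\lambda=\max_{j<k}na_j/\Delta_j$. Inputs are vectors $\mathbf v$, and $\mathbf v(X)$ denotes the welfare of $X$.

**Theorem 4.** *Fix integers $r\ge k\ge2$. There is a deterministic monotone transformation with success rate at least $1-(k-1)/r-o(1)$ and running time $(kn)^{O(r+k^2(1+\lambda))}$. In particular, if $a_{j+1}/a_j\in\Omega(n)$ for all $j<k$, then every fixed success rate below $1$ is attainable deterministically in polynomial time for large $n$.*

We charge each allocation for the distance at which it was found. While the charge grows slowly, a served agent keeps its place after raising its value. By the time the charge grows quickly, the accumulated gain pays for dropping that agent.

*Proof.* Put $p_0=0$ and $J_m=\{j<k:na_j>p_m\}$, and define
$$p_{m+1}=p_m+\tfrac12\min_{j\in J_m}\Delta_j,$$
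where the minimum of the empty set is $\infty$. An index leaves $J_m$ after attaining the minimum at most $\lceil2\lambda\rceil$ times. So $p_m=\infty$ for $m>(k-1)\lceil2\lambda\rceil$. Let
$$P(e)=p_{\lfloor\max\{e-r,0\}/k\rfloor}.$$

For $\mathbf v=(a_{j_1},\dots,a_{j_n})$, let $b(\mathbf v)=(j_1+\dots+j_n)\bmod r$. Give each input $\mathbf u$ the score
$$f_{\mathbf v}(\mathbf u)=\mathbf v(\mathcal A(\mathbf u))-P\big(\mathrm{dist}(\mathbf u,\mathbf v)+b(\mathbf v)\big).$$
Let $C(\mathbf v)=\mathcal A(\mathbf u)$, where $\mathbf u$ is the lexicographically first input of highest score, and prune $C$. Only inputs within distance $r+O(k^2(1+\lambda))$ have finite score, which gives the running time.

We claim that the transformation is lossless whenever $b(\mathbf v)\le r-k$. Let $\mathbf u$ be the maximizer at $\mathbf v$, and let $p_m$ be its charge. The input $\mathbf v$ itself has charge zero, so the gain before pruning is at least $p_m$.

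Suppose that an agent $i$ with value $a_j$ is dropped. Then raising its value gives some input $\mathbf v'$ whose maximizer $\mathbf u'$ satisfies $i\notin\mathcal A(\mathbf u')$. By the assumption on $b(\mathbf v)$,
$$b(\mathbf v)+1\le b(\mathbf v')\le b(\mathbf v)+k-1.$$
The allocation $\mathcal A(\mathbf u')$ has the same welfare at $\mathbf v$ as at $\mathbf v'$, and its charge at $\mathbf v$ is no larger. In passing from $\mathbf v$ to $\mathbf v'$, the welfare of $\mathcal A(\mathbf u)$ grows by at least $\Delta_j$. The argument of its charge grows by at most $k$, so the charge becomes at most $p_{m+1}$. Therefore
$$f_{\mathbf v}(\mathbf u)\ge f_{\mathbf v}(\mathbf u')\ge f_{\mathbf v'}(\mathbf u')\ge f_{\mathbf v'}(\mathbf u)\ge f_{\mathbf v}(\mathbf u)+\Delta_j-(p_{m+1}-p_m).$$
Thus $p_{m+1}-p_m\ge\Delta_j$, which implies $j\notin J_m$, that is, $a_j\le p_m/n$. The dropped agents therefore have total value at most $p_m$, proving the claim.

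For a uniform input, $b(\mathbf v)$ is a sum modulo $r$ of $n$ independent uniform elements of $[k]$. Its distribution tends to the uniform distribution, which gives the success rate. ∎

The same proof applies if one uniformly random offset is added to $b$, modulo $r$, at all inputs. The resulting randomized transformation is lossless at *each* input with probability at least $1-(k-1)/r$. We do not know whether deterministic transformations can attain every fixed success rate below $1$ in polynomial time for ratios between $n/\log n$ and $o(n)$.
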